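# A Short Contraction Proof of a Corrected Convergence Theorem for Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Noor's fixed point iteration for the problem $u\ge 0$, $f(u)\ge 0$, $(u,f(u))=0$, where $f(u)=Mu+q+A(u)$ and $A$ is Lipschitz continuous. His main theorem asserts global convergence whenever a certain matrix $G$ has spectral radius less than one. As printed it is false, as a linear example in two variables shows. It becomes true, under exactly his hypotheses, when the triangular term of the iteration acts on the positive parts of the iterates. We prove this with one inequality and the contraction principle. The same inequality gives convergence of the unaltered iteration under an additional condition, which is the weakest possible in terms of the two nonnegative matrices that define $G$.

## 1. INTRODUCTION

Mangasarian [5] introduced a general projected iteration for the symmetric linear complementarity problem. Ahn [1] proved its convergence for nonsymmetric matrices under a spectral radius condition, and Pang [9] treated implicit problems. Noor [6] combined this approach with the change of variables of Van Bokhoven [11] to handle mildly nonlinear problems. For related methods, see Noor [7], Fang [3], and the survey of Kumar, Sengar and Deepmala [4].

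Our subject is the main result of [6], its Theorem 4.2. **That statement cannot be proved as printed**, because the iteration can cycle (Example 4.1 below). We prove instead that, under its hypotheses,

* the problem has exactly one solution;
* the iteration converges from every starting point once its triangular term is corrected;
* the uncorrected iteration does so under a further condition, which holds automatically when the triangular term is absent.

The argument in [6], modeled on those of Ahn and Pang, uses two recursive estimates and $M$-matrices. It bounds the iterates, extracts an accumulation point, identifies that point as a solution, and then returns to the whole sequence. Here a single estimate shows that one step of the iteration is a contraction in a weighted $\ell^1$ norm. Existence, uniqueness, convergence and a geometric rate follow together, and no result of [6] is used.

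Turning a matrix Lipschitz bound into a contraction is a classical idea; see Perov [10] and Ortega and Rheinboldt [8, Chapter 13]. What we add is a separate account of positive and negative parts. It treats both iterations at once, locates the error in [6], and yields the exact missing hypothesis. We know of no earlier record of that error.

Section 2 gives the fixed point formulation and Section 3 the algorithms. Section 4 begins with the main theorem and its complete proof. The rest of that section explains why a correction is unavoidable and treats the companion result for strongly monotone mappings.

## 2. PRELIMINARIES AND FORMULATIONS

Absolute values and inequalities, including strict ones, are taken entrywise. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\sigma$ for the spectral radius, and $e$ for the row vector $(1,\dots,1)$. For $x\in\mathbb R^n$ let $x^\pm=(|x|\pm x)/2$, so that $x=x^+-x^-$. In no coordinate do $x^+-y^+$ and $y^--x^-$ have opposite signs. Hence

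$$|x-y|=|x^+-y^+|+|x^--y^-|. \tag{2.1}$$

Given $f:\mathbb R^n\to\mathbb R^n$, we seek $u$ with

$$u\ge 0,\qquad f(u)\ge 0,\qquad (u,f(u))=0. \tag{2.2}$$

For a positive diagonal matrix $D$, consider the equation

$$x=x^+-Df(x^+). \tag{2.3}$$

It says that $Df(x^+)=x^-$, so it implies that $u=x^+$ solves (2.2). Conversely, if $u$ solves (2.2), then $u$ and $Df(u)$ are nonnegative with disjoint supports. They are therefore the positive and negative parts of $x=u-Df(u)$, and this $x$ solves (2.3). Thus $x\mapsto x^+$ is a bijection from the solutions of (2.3) onto those of (2.2). This is the change of variables used in [6].

## 3. ALGORITHMS

Let $f(u)=Mu+q+A(u)$, with $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $A:\mathbb R^n\to\mathbb R^n$. Fix $\lambda,\rho>0$, a positive diagonal matrix $E$, and a strictly lower or strictly upper triangular matrix $L$. Put

$$D=\tfrac12\lambda\rho E.$$

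**Algorithm 3.1** (corrected iteration). Starting from any $x_0$, set

$$x_{k+1}=x_k^+-D\{f(x_k^+)+L(x_{k+1}^+-x_k^+)\}.$$

**Algorithm 3.2** (Noor's iteration). Starting from any $x_0$, set

$$x_{k+1}=x_k^+-D\{f(x_k^+)+L(x_{k+1}-x_k)\}.$$

Since $L$ is strictly triangular, each formula determines $x_{k+1}$ one coordinate at a time. In both cases the fixed points are exactly the solutions of (2.3).

For $f=T+A$ with $T$ nonlinear, Noor uses a third scheme.

**Algorithm 3.3.** Starting from any $x_0$, set

$$x_{k+1}=x_k^+-\tfrac12\lambda\rho\,\{T(x_k^+)+A(x_k^+)\}.$$

Algorithms 3.2 and 3.3 keep their numbers from [6]. We have combined the terms $(1-\lambda)x_k^+$ and $\lambda x_k^+$. We have also placed $A$ inside the braces, as the fixed point equations (2.9) and (2.10) of [6] require. All our counterexamples have $A=0$, so they do not depend on this reading.

**Special Cases**

If $L=0$, Algorithms 3.1 and 3.2 coincide. If $A=0$, the vectors $x_k^+$ of Algorithm 3.1 are the projected iterates studied by Ahn [1].

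## 4. CONVERGENCE ANALYSIS

As in [6], suppose that some matrix $N\ge0$ satisfies

$$|A(u)-A(v)|\le N|u-v|\qquad\text{for all }u,v. \tag{4.1}$$

Put

$$B=I-D(M-L),\qquad P=D|L|,\qquad Q=|B|+DN.$$

Since $P^n=0$, we have $(I-P)^{-1}=I+P+\dots+P^{n-1}\ge0$. Define the nonnegative matrices

$$G=(I-P)^{-1}Q,\qquad H=(I-P)^{-1}P. \tag{4.2}$$

The first is Noor's matrix $(2I-\lambda\rho E|L|)^{-1}\bigl[\,|2I-\lambda\rho E(M-L)|+\lambda\rho EN\,\bigr]$.

**Theorem 4.1.** *Let $f(u)=Mu+q+A(u)$, and assume (4.1) and $\sigma(G)<1$. Then (2.2) has exactly one solution $u$. For every $x_0$ we have $x_k\to u-Df(u)$ and $x_k^+\to u$, at a geometric rate, in each of the following cases:*

(i) *the iterates come from Algorithm 3.1;*

(ii) *the iterates come from Algorithm 3.2, and*

$$pG<p\quad\text{and}\quad pH<p\qquad\text{for some row vector }p>0. \tag{4.3}$$

*Condition (4.3) follows from $\sigma(G)<1$ when $P\le Q$, and in particular when $L=0$.*

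**Proof.** In case (i), let $\varepsilon=0$ and $p=e(I+G+G^2+\cdots)\ge e$, so that $pG=p-e<p$. If $P\le Q$, then $H\le G$ and this $p$ also satisfies (4.3), which proves the last assertion. In case (ii), let $\varepsilon=1$ and take $p$ from (4.3). In either case, choose $\theta\in(0,1)$ with $pG\le\theta p$ and $\varepsilon pH\le\theta p$.

Let $Fx$ be the iterate that follows $x$. Then

$$Fx=Bx^+-D\bigl(q+A(x^+)\bigr)-\begin{cases}DL\,(Fx)^+&\text{in case (i)},\\ DL\,(Fx+x^-)&\text{in case (ii)}.\end{cases} \tag{4.4}$$

Subtract the same equation for $y$ and take absolute values. By (4.1) and (2.1),

$$(I-P)\,|Fx-Fy|\le Q\,|x^+-y^+|+\varepsilon P\,|x^--y^-|. \tag{4.5}$$

Multiply on the left by $p(I-P)^{-1}\ge0$ and use (2.1) again:

$$p\,|Fx-Fy|\le pG\,|x^+-y^+|+\varepsilon pH\,|x^--y^-|\le\theta\,p\,|x-y|.$$

So $F$ is a contraction for the norm $x\mapsto p|x|$. It has a unique fixed point, to which all its orbits converge geometrically. By Section 2, problem (2.2) has a unique solution $u$, and the fixed point is $u-Df(u)$, whose positive part is $u$. ∎

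The estimates in [6, Theorem 4.1] do not account for the last term of (4.5). The following example shows that this term matters.

**Example 4.1.** Take $A=0$, $N=0$, $\lambda=\rho=1$, $E=\operatorname{diag}(2,1)$, and

$$M=\begin{pmatrix}1&1\\-1&2\end{pmatrix},\qquad L=\begin{pmatrix}0&0\\-1&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\-4\end{pmatrix}.$$

Then $D=\operatorname{diag}(1,\tfrac12)$ and

$$P=\begin{pmatrix}0&0\\ \frac12&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad G=\begin{pmatrix}0&1\\0&\frac12\end{pmatrix}.$$

Since $\sigma(G)=\tfrac12$, every hypothesis of [6, Theorem 4.2] holds. Algorithm 3.2 sends $(a,b)$ to $(a',b')$, where

$$a'=-b^+,\qquad b'=2+\tfrac12(a^++a'-a).$$

It therefore has the cycle

$$(-3,1)\mapsto(-1,3)\mapsto(-3,1).$$

The positive parts alternate between $(0,1)$ and $(0,3)$, while the solution of (2.2) is $(0,2)$.

More generally, no condition on $P$ and $Q$ weaker than (4.3) guarantees convergence of Algorithm 3.2.

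**Theorem 4.2.** *Let $D$ be positive diagonal, let $P\ge0$ be strictly triangular, and let $Q\ge0$. Suppose that the matrices (4.2) do not satisfy (4.3). Then there are $M$, $L$, $q$ and $x_0$, with $A=0$ and $N=0$, which produce these $P$ and $Q$ and for which neither $x_k$ nor $x_k^+$ converges in Algorithm 3.2.*

**Proof.** For each diagonal matrix $S$ with entries in $\{0,1\}$, put $C_S=GS+H(I-S)$. We first show that $\sigma(C_S)\ge1$ for some $S$. This is a known property of nonnegative matrices [2, Theorem 2.3]. We include the policy improvement argument, familiar from dynamic programming.

Suppose that every $\sigma(C_S)<1$. Among the vectors $p_S=e(I-C_S)^{-1}\ge e$, let $p=p_S$ have the largest sum of coordinates. Choose $S'$ with $pC_{S'}=\max(pG,pH)$, the entrywise maximum. Then

$$r:=e-p+pC_{S'}\ge e-p+pC_S=0,\qquad p_{S'}-p=r(I-C_{S'})^{-1}\ge r.$$

Maximality forces $r=0$. Hence $\max(pG,pH)=p-e<p$, contrary to the hypothesis.

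Now fix $S$ with $s=\sigma(C_S)\ge1$, and put

$$L=-D^{-1}P,\qquad M=L+D^{-1}(I+Q),\qquad w=(2S-I)e^{\mathsf T},\qquad q=D^{-1}w^--Mw^+.$$

Then $D|L|=P$, $B=-Q$, and $w$ solves (2.3). By (4.4), $Fx=-Gx^++Hx^-+c$ for a constant vector $c$. Thus $F$ reverses order, and

$$F(w+z)=w-C_Sz\qquad\text{whenever }|z|\le e^{\mathsf T}.$$

By the Perron–Frobenius theorem there is $z\ge0$, $z\ne0$, with $C_Sz=sz$. Scale it so that $sz\le e^{\mathsf T}$, and take $x_0=w+z$. Then $x_1=w-sz$ and $x_2=w+s^2z\ge x_0$. Since $F$ reverses order, induction gives

$$x_{2k}\ge w+z,\qquad x_{2k+1}\le w-sz\qquad(k\ge0).$$

Finally, $Sz\ne0$, since otherwise $Hz=sz$ although $H$ is nilpotent. So some coordinate $i$ has $w_i=1$ and $z_i>0$. In that coordinate neither $x_k$ nor $x_k^+$ converges. ∎

We turn to Algorithm 3.3, where only the product $\lambda\rho$ matters. The estimate below is the standard one for strongly monotone mappings. It goes back to Zarantonello [12] and also underlies [6, Theorem 4.3].

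**Theorem 4.3.** *Let $T$ and $A$ have Euclidean Lipschitz constants $\beta$ and $\gamma$. Suppose that $(Tu-Tv,u-v)\ge\alpha\|u-v\|^2$ for all $u,v$, where $\alpha>\gamma\ge0$, and that*

$$0<\lambda\rho<\frac{4(\alpha-\gamma)}{\beta^2-\gamma^2}. \tag{4.6}$$

*Then (2.2) with $f=T+A$ has exactly one solution $u$. For every $x_0$, Algorithm 3.3 gives $x_k\to u-\tfrac12\lambda\rho f(u)$ and $x_k^+\to u$.*

**Proof.** Put $t=\lambda\rho/2$. Expanding $\|u-v-t(Tu-Tv)\|^2$ shows that $I-tT$ has Lipschitz constant $\sqrt{1-2\alpha t+\beta^2t^2}$. By (2.1), the map $x\mapsto x^+-tf(x^+)$ therefore has Lipschitz constant

$$\theta=\sqrt{1-2\alpha t+\beta^2t^2}+\gamma t.$$

Since $\gamma<\alpha\le\beta$, condition (4.6) gives $t<2/(\beta+\gamma)$, and so $\gamma t<1$. It also gives $1-2\alpha t+\beta^2t^2<(1-\gamma t)^2$. Hence $\theta<1$. Apply the contraction principle and Section 2 with $D=tI$. ∎

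**Remark.** For $0<\lambda\le1$, condition (4.6) includes all the parameters allowed in [6, Theorem 4.3]. That theorem needs two corrections.

First, the limit solves equation (2.10) of [6] with $\rho$ replaced by $\lambda\rho$. This does not affect its positive part $u$.

Second, the range of $\lambda>1$ allowed there is too large. Take

$$A=0,\qquad Tu=\begin{pmatrix}1&-2\\2&1\end{pmatrix}(u-w),\qquad w=\begin{pmatrix}1\\1\end{pmatrix},$$

with $\alpha=1$, $\beta=\sqrt5$, $\gamma=\rho=\tfrac1{10}$ and $\lambda=10$. These values meet the conditions imposed there:

$$\rho<\frac{4(\alpha-\gamma)}{\beta^2-\gamma^2},\qquad \rho\gamma<1,\qquad \lambda<\frac{2}{2-\rho\gamma-\sqrt{4-4\alpha\rho+\beta^2\rho^2}}.$$

The solution is $w$, but $\|x_{k+1}-w\|=\tfrac{\sqrt5}{2}\|x_k^+-w\|$. If $x_0\ne w$, then no iterate equals $w$. Convergence to $w$ would make the iterates eventually positive, after which their distance from $w$ would increase at every step. So they do not converge to $w$.

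## 5. CONCLUSION

Under the Lipschitz bound (4.1) and the condition $\sigma(G)<1$, the single inequality (4.5) gives unique solvability of the mildly nonlinear problem and geometric convergence of the corrected iteration. These hypotheses do not suffice for the iteration printed in [6]. That iteration converges under (4.3), and no weaker condition on $P$ and $Q$ guarantees this. Conditions that use the signs of the entries of $M$ and $L$ are not addressed here.
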